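# Three kinds of onset of activity in large sparse random neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a dense random tanh network, the mean squared activity grows linearly with the distance $\epsilon$ to the transition. We determine what happens when each neuron has a finite mean number of inputs and the couplings obey Dale's law. We consider tanh networks in continuous or discrete time, above the percolation threshold, with synaptic strengths in any compact subset of $(0,\infty)$. The initial states are independent centered Gaussians, and the size tends to infinity before the time. We find the exact threshold for self-sustained activity, which can differ from the one given by the variance of the couplings. Apart from two borderline cases, which we also solve, the onset is of one of three kinds: linear, a power law with a continuously varying exponent, or an essential singularity. In the last two, the inverse participation ratio of the activity diverges at the transition. In discrete time, we also prove exponential sensitivity to initial conditions at every gain above the threshold.

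---

Much of the theory of recurrent neural circuits rests on one scenario. A randomly coupled network is silent at low gain, and becomes active and chaotic when the eigenvalues of its coupling matrix cross the stability boundary [1,2]. The vicinity of this transition has been proposed as a favorable regime for computation [3]. Its usual description relies on Gaussian inputs, and hence on a diverging number of connections per neuron [1,4].

Rouault and Druckmann [5] considered excitatory and inhibitory neurons with a finite number of connections. An approximate cavity calculation gave them a spectral edge $z_c$ equal to the dense one, and a correction to the density at the edge governed by a fourth-moment parameter, called $\theta$ below. They argued that sparsity modifies the states that emerge at the transition, and left the nonlinear dynamics open.

The limiting spectrum and its edge have since been established for unweighted graphs [6,7]. Metz and Neri [8] found by the cavity method that the edge eigenvectors localize when $\theta$ exceeds one. Metz [9] derived the sparse dynamical mean-field equation and solved it numerically. He located the boundary of the silent phase from the linear theory, and listed the effect of heterogeneity on critical exponents as an open direction.

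Here we determine the threshold and the critical behavior of the nonlinear network. The synapses are not assumed to be weak, and the new kinds of onset occur only when some of them are strong.

The entries of the $N\times N$ matrix $J$ are independent. In the first $\lfloor fN\rfloor$ columns, an entry is nonzero with probability $\mu_{\rm ex}/N$, and is then positive with law $\pi_{\rm ex}$. In the other columns, it is nonzero with probability $\mu_{\rm inh}/N$, and is then negative with modulus of law $\pi_{\rm inh}$. Both laws have compact support in $(0,\infty)$. In [5] they are point masses. Put

$$\nu=f\mu_{\rm ex}\pi_{\rm ex}+(1-f)\mu_{\rm inh}\pi_{\rm inh},\qquad m(p)=\int w^p\,\nu(dw).$$

Then $z_c=m(2)^{1/2}$ and $\theta=m(4)/m(2)^2$. We assume that the mean degree $m(0)$ exceeds the percolation threshold $1$. The scale that governs the dynamics turns out to be

$$z_*=\min_{0<p\le2}m(p)^{1/p}.$$

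We rescale $J$ so that $z_*=1$, and call the minimizer $p_*$. It is unique because $m$ is then strictly convex. There are two possibilities:

- $p_*=2$, $z_c=1$ and $m'(2)\le0$;
- $p_*<2$, $z_c>1$, $m'(p_*)=0$ and $m'(2)>0$.

Log-convexity of $m$ shows that $\theta\le1$ implies $m'(2)<0$.

With $\phi=\tanh$ and gain $g>0$, we study the *flow* and the *map*,

$$\dot x_i=-x_i+g\sum_jJ_{ij}\phi(x_j),\qquad x_i(t+1)=g\sum_jJ_{ij}\phi(x_j(t)).\tag{1}$$

The initial state is $x_i(0)=\sigma\xi_i$, where $\sigma>0$ and the $\xi_i$ are independent standard Gaussians, independent of $J$. As $N\to\infty$ at fixed times, the empirical moments converge to those of a process $x(t)$ (Supplemental information, Sec. I). All results concern this limit, under the assumptions above.

Let $q(t)=\mathbb E\,x(t)^2$, and let $\langle\cdot\rangle_T$ denote the expectation averaged over times in $[0,T)$. Let $(\bar q,\bar q_4)$ be any limit point of $(\langle x^2\rangle_T,\langle x^4\rangle_T)$ as $T\to\infty$. Our estimates are uniform in this choice. The inverse participation ratio of the activity is ${\rm IPR}=\bar q_4/\bar q^{\,2}$.

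**Theorem 1 (threshold).** *For the flow and the map, $q(t)\to0$ if $g\le1$, and $\bar q>0$ if $g>1$. For every fixed $s$, $\mathbb E\,x(s)x(t)\to0$ as $t\to\infty$.*

When $p_*<2$, the network is therefore silent on a whole range of gains for which $gz_c>1$.

**Theorem 2 (onset).** *Let $g=1+\epsilon$ with $\epsilon\downarrow0$. For the flow and the map, the activity behaves as follows.*

| Case | Condition | Activity |
|---|---|---|
| I | $\theta<1$ | $\bar q\sim(1-\theta)\,\epsilon$ |
| I–II | $\theta=1$ | $\bar q\asymp\epsilon/\log(1/\epsilon)$ |
| II | $\theta>1$ and $m'(2)<0$ | $\bar q\asymp\epsilon^{2/(\kappa-2)}$, where $m(\kappa)=1$ and $2<\kappa<4$ |
| II–III | $m'(2)=0$ | $\log\bar q\sim-\frac\pi2\sqrt{m''(2)/\epsilon}$ |
| III | $m'(2)>0$ | $\log\bar q\sim-\pi\sqrt{p_*\,m''(p_*)/(2\epsilon)}$ |

*In the first three cases, ${\rm IPR}\asymp\epsilon/\bar q$. In the last two, ${\rm IPR}=\bar q^{\,-1+o(1)}$.*

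Here $\asymp$ means that the ratio stays between two positive constants. The IPR thus remains bounded exactly when $\theta<1$, which is the delocalization criterion of [8].

All cases occur in the model of [5]. Take the balanced network with $f=0.8$, $\mu_{\rm ex}=\mu_{\rm inh}=\mu$, and inhibitory synapses four times as strong as excitatory ones. It is in case I for $\mu>13/4$, in case II for $4^{3/5}<\mu<13/4$, and in case III for $1<\mu<4^{3/5}\approx2.30$.

To test for chaos, we run the same network from a second initial state $\sigma\xi'$. The $(\xi_i,\xi_i')$ are independent standard Gaussian pairs with correlation $\rho\in[0,1)$, and $x'$ denotes the second trajectory.

**Theorem 3 (chaos in discrete time).** *For the map and every $g>1$, $\inf_tq(t)>0$. There are constants $C,\lambda>0$, independent of $\rho$, such that*

$$0\le\mathbb E\,x(t)x'(t)\le\frac{C}{t-t_\rho}\qquad\text{for all }t>t_\rho=\frac1\lambda\log\frac1{1-\rho}.$$

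A perturbation of mean square $e^{-\lambda t/2}$ thus reduces the overlap at time $t$ to $O(1/t)$, while the activity stays of order one.

The variance of a neuron obeys no closed equation, since its input is not Gaussian. The main step is to bound the activity on both sides by a static recursion on a tree.

Recursions of that type are well studied [10,11]. Their threshold is due to Lyons and Pemantle [10], and is related to the freezing of directed polymers [12]. Analogous power laws appear for random walks in random environment [13], and essential singularities appear for fronts and killed branching walks [14–16]. Our use of complex exponentials follows [14,16]. The proof of Theorem 3 draws on the theory of noise sensitivity [17,18]. The only result taken from these works without proof is the one of [10] stated below.

The inputs to a neuron form locally a tree [19,20], with root $o$. The weights $w_u$ of the children $u$ of each vertex form a Poisson process of intensity $\nu$. Since $\phi$ is odd and the initial law is symmetric, the synaptic signs can be absorbed into the states. Then $x=x_o$, where

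$$x_v=\sigma\xi_v\,e+KI_v,\qquad I_v=g\sum_{u\text{ child of }v}w_u\,\phi(x_u).\tag{2}$$

For the flow, $e(t)=e^{-t}$ and $KI(t)=\int_0^te^{s-t}I(s)\,ds$. For the map, $e(t)=\mathbf 1_{t=0}$ and $K$ is the unit delay, with $KI(0)=0$. In both cases $e+K1=1$.

We write $|v|$ for the depth of $v$, $\mathcal T_v$ for its subtree, and $\Pi_v$ for the product of the factors $gw$ along the path from $o$ to $v$. The expectation over initial states at fixed tree is $\mathbb E_\xi$, and $s_v(t)=\mathbb E_\xi x_v(t)^2$.

The function $\psi(s)=\tanh^2\sqrt s$ is increasing and concave. The inequalities $\sinh y\ge y$ and $\operatorname{artanh}y\ge y+y^3/3$ give

$$\psi(s)\ge\frac{s}{1+s},\qquad s-\psi(s)\ge\tfrac23\psi(s)^2.\tag{3}$$

The static recursion is

$$S_v=\psi(\hat S_v),\qquad \hat S_v=g^2\sum_{u\text{ child of }v}w_u^2S_u.\tag{4}$$

We take its largest solution, which is the decreasing limit obtained by imposing $S=1$ at depth $n\to\infty$. It dominates every subsolution with values in $[0,1]$. We write $S=S_o$, $\hat S=\hat S_o$ and $M(g)=\mathbb ES$.

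We first bound the activity from above. Given the tree, the terms of $I_v$ are independent and centered. Jensen's inequality gives

$$s_v\le\sigma^2e+g^2K\sum_uw_u^2\psi(s_u).$$

Hence $\psi(\limsup_ts_v(t))$ is a subsolution of (4). Moreover $s_o\le\sigma^2+g^2\sum_uw_u^2$, so $q$ is bounded and Fatou's lemma yields

$$\limsup_{t\to\infty}q(t)\le g^2m(2)\,M(g).\tag{5}$$

For the lower bound, we use the fact that too little saturation would make the mean response to the initial state grow exponentially. Fix an integer $T$ and a path $o=v_0,\dots,v_T=v$. For the flow,

$$\frac{\partial x_o(T)}{\partial\xi_v}=\sigma\Pi_ve^{-T}\int_{T>t_1>\dots>t_T>0}\ \prod_{k=1}^T\phi'(x_{v_k}(t_k))\,dt_1\cdots dt_T.$$

For the map, the derivative is $\sigma\Pi_v\prod_k\phi'(x_{v_k}(t_k))$ with $t_k=T-k$.

In the case of the flow, regard the $t_k$ as ordered uniform times in $[0,T]$. In both cases, let $A_k(\mathcal T_u)$ be the average of $s_u(t_k)$ over $t_k$. The mixture of the laws of the $t_k$ is uniform, so

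$$\frac1T\sum_k\mathbb EA_k=\langle x^2\rangle_T,\qquad\frac1T\sum_k\mathbb EA_k^2\le\langle x^4\rangle_T.\tag{6}$$

Gaussian integration by parts and Bessel's inequality give $s_o(T)\ge\sum_v(\mathbb E_\xi\,\partial x_o(T)/\partial\xi_v)^2$. Using $\phi'(y)\ge e^{-y^2}$ and Jensen's inequality, we obtain

$$q(T)\ge\frac cT\,\mathbb E\sum_{|v|=T}\Pi_v^2\exp\Big(-2\sum_{k=1}^TA_k(\mathcal T_{v_k})\Big).\tag{7}$$

The factor $c/T$ bounds $\sigma^2(e^{-T}T^T/T!)^2$ from below.

We evaluate (7) on paths selected by the static solution at a lower gain $h<g$, chosen with $M(h)>0$. Until (9), $S$ and $\hat S$ refer to the gain $h$. Bias the tree by $\hat S_o$, and walk from each vertex $v$ to its child $u$ with probability $h^2w_u^2S_u/\hat S_v$. The probability $P(v)$ of visiting a vertex $v$ of depth $k\ge1$ satisfies

$$\hat S_oP(v)=(h/g)^{2k}\,\Pi_v^2\,S_v\prod_{j=1}^{k-1}\frac{\psi(\hat S_{v_j})}{\hat S_{v_j}}\le(h/g)^{2k}\,\Pi_v^2.$$

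Fix everything outside $\mathcal T_v$ and vary $S_v=s$. The left side is nondecreasing in $s$, because $\hat S_o$ and every transition probability along the path are. Divided by $s$, it is nonincreasing, because $\psi$ is concave.

By the branching property, the subtree reached after $k$ steps therefore has a density $d_k(S)$ with respect to the law of the tree, with $d_k(s)$ nondecreasing and $d_k(s)/s$ nonincreasing. Thus $1=\mathbb E\,d_k(S)\ge d_k(s)\,\mathbb E\min(1,S/s)$, and

$$d_k(s)\le\frac{s}{\mathbb E\min(s,S)}\le\frac1{M(h)}\qquad(0<s\le1).\tag{8}$$

Insert $\Pi_v^2\ge(g/h)^{2T}\hat S_oP(v)$ in (7) and apply Jensen's inequality to the biased walk. Since $q$ is bounded,

$$\liminf_{T\to\infty}\frac1T\sum_{k=1}^T\mathbb E[d_k(S)A_k]\ge\log\frac gh.$$

With (6), (8) and the Cauchy–Schwarz inequality, this gives

$$\bar q\ge M(h)\log\frac gh,\qquad\bar q_4\ge\frac{\log^2(g/h)}{\sup_k\mathbb E\,d_k(S)^2}\ge M(h)\log^2\frac gh.\tag{9}$$

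It remains to decide when $M$ vanishes. If $g\le1$ and $\alpha=p_*/2$, subadditivity gives $\mathbb E\hat S^\alpha\le g^{p_*}m(p_*)\,\mathbb ES^\alpha\le\mathbb ES^\alpha$. Since $S<\hat S$ unless both vanish, $M(g)=0$.

For $g>1$ we use the theorem of Lyons and Pemantle [10]. On a Galton–Watson tree of mean offspring $d$, attach independent copies of a positive variable $a$ to the edges. Give each edge the product of these variables from the root as its conductance. If $d\min_{0\le r\le1}\mathbb E\,a^r>1$, then the effective conductance to infinity is positive almost surely on nonextinction.

For $a=g^2w^2$ the hypothesis reads $\min_{0\le p\le2}g^pm(p)>1$, which holds when $g>1$. The effective conductances of the subtrees satisfy $\mathcal C_v=\sum_ua_u\,\mathcal C_u/(1+\mathcal C_u)$. By (3), $\mathcal C/(1+\mathcal C)$ is a subsolution of (4), so $M(g)>0$.

Together with (5) and (9), this proves the threshold in Theorem 1. The remaining statements are proved in the Supplemental information.

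Sparsity therefore does change the states that appear at the transition, as anticipated in [5]. For $\theta<1$, the parameter that corrects the spectral density there also gives the exact reduction of the activity. For $\theta>1$, the IPR diverges and the critical exponent changes. When $p_*<2$, the transition moves away from $gz_c=1$ and is of infinite order.

Some questions remain. Sensitivity to initial conditions is proved here only for the map. Centered initial states do not excite the mean activity in the limit $N\to\infty$, so the results say nothing about an instability caused by an outlier eigenvalue. Nor do they describe the limit $t\to\infty$ at fixed $N$.

---

# Supplemental information

## I. Limit of large networks

For the map, $x_o(t)$ involves only the first $t$ levels of the tree. For the flow, changing all the rates $\phi(x_v)$ at depth $n$ changes $x_o$ on $[0,t]$ by at most $2(t^n/n!)\sum_{|v|=n}\Pi_v$. The mean of this bound is $2(gm(1)t)^n/n!$, which is summable in $n$. Hence (2) has a unique solution, the limit of its truncations.

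For fixed $n$, the input neighborhoods of depth $n$ of two given neurons converge in total variation to two independent truncated trees. In the finite network, $|x_i(t)|\le|x_i(0)|+g\sum_j|J_{ij}|$, which bounds every moment uniformly in $N$. The empirical averages of $x_i(t)^2$, $x_i(t)^4$, $x_i(s)x_i(t)$ and $x_i(t)x_i'(t)$ therefore converge in $L^2$ to their values on the tree.

We now prove the last assertion of Theorem 1. Let $\mathcal F_n$ be generated by the tree and the $\xi_v$ with $|v|\le n$. The variable $\mathbb E[x_o(t)\mid\mathcal F_n]$ is odd in $\xi$, and its derivative in $\xi_v$ lies between $0$ and $\sigma\Pi_vK^{|v|}e(t)$. By the Gaussian Poincaré inequality, its second moment is at most

$$\sigma^2\sum_{k\le n}(g^2m(2))^k\,(K^ke(t))^2,$$

which tends to zero as $t\to\infty$. Since $q$ is bounded and $\mathbb E[x_o(s)\mid\mathcal F_n]\to x_o(s)$ in $L^2$, the assertion follows. ∎

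## II. Static recursion around the critical point

We show that $M=M(1+\epsilon)$ has the behavior stated for $\bar q$ in Theorem 2, with $M\asymp\epsilon$ in case I. Throughout, $\epsilon$ is small.

### Power laws

Assume $m'(2)<0$, so that $m(2)=1$. Put $M_r=\mathbb ES^r$ and let $1\le r\le2$. By (3),

$$\tfrac23S^{r+1}\le\hat S^r-S^r\le2\hat S^{r+1}.$$

Jensen's inequality gives $\mathbb E\hat S^{r+1}\le CM_{r+1}$, so $\mathbb E\hat S^r-M_r\asymp M_{r+1}$.

Let $X=g^2w^2S$, and let $\hat S'$ be an independent copy of $\hat S$. The Mecke formula for Poisson processes gives $\mathbb E\hat S^r=g^{2r}m(2r)M_r+N_r$, where

$$N_r=\int\nu(dw)\,\mathbb E\big[X(X+\hat S')^{r-1}-X^r\big].$$

Subadditivity and Jensen's inequality give $0\le N_r\le(g^2M)^r$, and $N_1=0$. Uniformly in $r$, we thus have

$$M_{r+1}\asymp\big(g^{2r}m(2r)-1\big)M_r+N_r.\tag{S1}$$

Taking $r=1$ and using $M^2\le M_2$,

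$$M_2\asymp\epsilon M,\qquad M\le C\epsilon.\tag{S2}$$

Whenever $g^{2r}m(2r)<1$, (S1) also gives

$$M_r\le\frac{CM^r}{1-g^{2r}m(2r)}.\tag{S3}$$

Fix $r_0\in(1,2)$ with $m(2r_0)<1$. By (S3), $S/M$ is bounded in $L^{r_0}$. It has mean one, so $\mathbb P(M/2\le S\le CM)\ge c$. Consequently

$$\mathbb E\min(M,S)\ge cM,\qquad N_r\asymp M^r\quad(r_0\le r\le2).\tag{S4}$$

*Case I.* Equation (S3) gives $M_2\le CM^2$. With (S2), $M\asymp\epsilon$.

*Case II.* Put $k=\kappa/2\in(r_0,2)$. Since $m(4)>1$, (S1) at $r=2$ gives $M_3\ge cM_2$. As $S\le1$, it follows that $M_{k+1}\asymp M_2\asymp\epsilon M$. At $r=k$, (S1) reads $M_{k+1}\asymp\epsilon M_k+M^k$. Here $M_k\le M_{r_0}=o(M)$. Hence $M^k\asymp\epsilon M$, that is, $M\asymp\epsilon^{2/(\kappa-2)}$.

*Case I–II.* Put $\ell=\log(1/\epsilon)$ and $\delta=B/\ell$, with $B$ fixed. Since $m(4)=1$ and $m'(4)>0$, we have $1-g^{2r}m(2r)\asymp\delta$ at $r=2-\delta$. By (S3),

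$$M_2\le M_{2-\delta}\le CM^{2-\delta}/\delta.\tag{S5}$$

With $B=1$, this and (S2) give $M\ge c\epsilon/\ell$. In particular, $M^{-\delta}\to e^B$ for every $B$.

Next, (S1) at $r=2$ gives $M_3\le C(\epsilon^2M+M^2)\le CM^2$. By Hölder's inequality, $M_{3-\delta}\le M_3^{1-\delta}M_2^\delta\le CM^2$. Now (S1) at $r=2-\delta$ and (S4) give

$$\delta M_{2-\delta}\ge(ce^B-C)M^2,$$

where $c$ and $C$ do not depend on $B$ once $\epsilon$ is small. Fix $B$ large. Using (S5) with $2\delta$ in place of $\delta$,

$$M_2\ge M_{2-\delta}^2/M_{2-2\delta}\ge c\,\ell M^2.$$

By (S2), $M\le C\epsilon/\ell$.

### Essential singularities

In the last two cases, $m(p)=1$ and $m'(p)=0$ at $p=p_*$. Put $\alpha=p/2$ and $\omega_c=\sqrt{p\epsilon/(2m''(p))}$. We must show that

$$\log M\sim-\frac{\alpha\pi}{\omega_c}\quad(\alpha<1),\qquad\log M\sim-\frac{\pi}{2\omega_c}\quad(\alpha=1).\tag{S6}$$

For all $s\ge0$ and $\tau>0$,

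$$1-e^{-\tau\psi(s)}\ge(1-C/\tau)(1-e^{-\tau s}).\tag{S7}$$

Indeed, we may assume $\tau\ge1$. By (3), $e^{-\tau\psi(s)}-e^{-\tau s}$ is at most $\tau s^2e^{-\tau s/2}$ for $s\le1$, and at most $e^{-\tau/2}$ for $s\ge1$.

Let $u(\tau)=\mathbb E[1-e^{-\tau S}]$ and $U(\tau)=\int u(\tau g^2w^2)\,\nu(dw)$. Then $\mathbb Ee^{-\tau\hat S}=e^{-U(\tau)}$, so

$$(1-C/\tau)(1-e^{-U})\le u\le U,\qquad\tau M(1-\tau/2)\le u(\tau)\le\tau M.\tag{S8}$$

Set $H(y)=e^{-\alpha y}u(e^y)>0$. We have $e^{-\alpha y}U(e^y)=\mathcal LH(y)$, where

$$\mathcal LH(y)=\int(gw)^p\,H\big(y+2\log(gw)\big)\,\nu(dw).$$

The jumps of $\mathcal L$ are bounded by a constant $b$. For complex $\zeta=O(\sqrt\epsilon)$, the function $e^{\zeta y}$ is an eigenfunction of $\mathcal L$, with eigenvalue

$$g^{p+2\zeta}m(p+2\zeta)=1+p\epsilon+2m''(p)\zeta^2+o(\epsilon).$$

Fix a small $\delta>0$. By Rouché's theorem, this eigenvalue equals $1\mp\delta p\epsilon$ at some $\zeta=a+i\omega$, with $a=o(\sqrt\epsilon)$ and $\omega\sim\sqrt{1\pm\delta}\,\omega_c$. For every phase $\varphi$,

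$$\chi(y)=e^{ay}\sin(\omega y+\varphi)$$

is then a real eigenfunction. Moreover $e^{ay}=1+o(1)$ for $y=O(1/\omega)$.

*Upper bound.* Take the eigenvalue $1-\delta p\epsilon$. Take $\varphi=2\delta$ if $\alpha<1$, and $\varphi=\pi/2+\delta$ if $\alpha=1$. Let

$$\mathcal I=[-\delta/\omega,\ (\pi-\varphi-\delta)/\omega].$$

On the closed $b$-neighborhood of $\mathcal I$ we have $\chi\ge c_\delta>0$. The maximum of $H/\chi$ over this neighborhood is not attained in $\mathcal I$, because $H\le\mathcal LH$ while $\mathcal L\chi<\chi$ there.

Nor is it attained to the left of $\mathcal I$, where $H(y)\le Me^{(1-\alpha)y}$:

- If $\alpha<1$, the ratio there is $o(M)$, whereas it is at least $M/2$ at $y=0$.
- If $\alpha=1$, the ratio there is at most $M(1+o(1))$, whereas it equals $M(1+o(1))/\cos(\delta/2)$ at $y=-\delta/(2\omega)$.

The maximum is thus attained to the right of $\mathcal I$, where $H(y)\le e^{-\alpha y}$. Comparing with $y=0$,

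$$M\le C_\delta\exp\big(-\alpha(\pi-\varphi-\delta)/\omega\big).$$

*Lower bound.* Put $y_1=2\log(1/\epsilon)$, and define $y_2$ by $U(e^{y_2})=\epsilon^2$. This is possible because $U(\infty)=m(0)\,\mathbb P(S>0)$, where $\mathbb P(S>0)$ is the positive root of $z=1-e^{-m(0)z}$ and does not depend on $\epsilon$. The upper bound and $U(\tau)\le CM\tau$ give $y_2\gg y_1$. By (S8),

$$H\ge(1-C\epsilon^2)\,\mathcal LH\qquad\text{on }[y_1,y_2].\tag{S9}$$

Take the eigenvalue $1+\delta p\epsilon$, and consider an arch of $\chi$, meaning a maximal interval on which $\chi>0$. The ratio $H/\chi$ has a positive minimum $R$ on the arch, and $H\ge R\chi$ on its $b$-neighborhood. By (S9), the minimum is not attained in $[y_1,y_2]$.

If $\alpha<1$, choose the arch that starts at $y_1$. Then $y_2\le y_1+\pi/\omega$.

If $\alpha=1$, choose $\chi=e^{ay}\cos(\omega y-\delta)$ and the arch containing $0$. Now $H$ is nonincreasing, because $u$ is concave. Also $\chi(y)<\chi(\delta/\omega)$ for $y\le y_1$ in the arch. The minimum is therefore not attained to the left of $y_1$ either, and $y_2\le(\pi/2+\delta)/\omega$.

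Finally, $g^{-p}\mathcal L$ is the transition operator of a random walk with drift $2\log g>0$. By (S9), $H$ is superharmonic for this walk on $[y_1,y_2]$. By optional stopping, the walk started at $y_1+1$ leaves this interval on the right with probability at least $1/(y_2+b)$. At such an exit point, $H\ge c\epsilon^2e^{-\alpha y_2}$. Since $H(y_1+1)\le Me^{y_1+1}$, we obtain

$$M\ge c\,\epsilon^5e^{-\alpha y_2}.$$

Letting $\epsilon\to0$ and then $\delta\to0$ in the two bounds proves (S6). ∎

## III. Activity around the critical point

We prove Theorem 2. We write $\langle\cdot\rangle$ for limits of time averages along a subsequence of the sequence defining $(\bar q,\bar q_4)$, and $\phi$ for $\phi(x)$. The input $I_o$ is a centered compound Poisson variable, so

$$\mathbb EI_o^2=g^2m(2)\,\mathbb E\phi^2,\qquad\mathbb EI_o^4=g^4m(4)\,\mathbb E\phi^4+3(\mathbb EI_o^2)^2.$$

Jensen's inequality in (2) then gives

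$$\bar q_4\le\langle I_o^4\rangle\le C\langle\phi^4\rangle\le C\bar q.\tag{S10}$$

*Cases II–III and III.* Take $h=1+(1-\delta)\epsilon$. By (5), (9) and (S10),

$$c\,\delta^2\epsilon^2M(h)\le\bar q_4\le C\bar q\le CM(g).$$

Apply (S6) and let $\delta\to0$. Both $\log\bar q$ and $\log\bar q_4$ have the stated asymptotics, which also gives the IPR.

*The first three cases.* Here $m(2)=1$. For the flow, $I_o=x+\dot x$ gives $\langle I_o^2\rangle=\bar q+\langle\dot x^2\rangle$. For the map, $\langle I_o^2\rangle=\bar q$. Thus

$$g^2\langle x^2-\phi^2\rangle+\langle\dot x^2\rangle=(g^2-1)\,\bar q,\tag{S11}$$

where the second term is absent for the map. With (3) and (S10),

$$\langle\phi^4\rangle\le3\epsilon\bar q,\qquad\bar q_4\le C\epsilon\bar q.\tag{S12}$$

Take $h=1+\epsilon/2$, so that $M(h)\asymp M(g)$ by Sec. II. By (8), (S4) and monotonicity, $d_k(s)\le C(1+s/M(h))$. By (S2), $\mathbb E\,d_k(S)^2\le C\epsilon/M(h)$. Now (9), (S12) and (5) give

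$$c\,\epsilon M(h)\le\bar q_4\le C\epsilon\bar q\le C\epsilon M(g).$$

Hence $\bar q\asymp M(g)$ and ${\rm IPR}\asymp\epsilon/\bar q$.

*The constant in case I: lower bound.* By the Mecke formula, the weighted sum over paths in (7) equals $g^{2T}$ times an expectation $\tilde{\mathbb E}$. Under $\tilde{\mathbb E}$, the weights along the path are independent with law $w^2\nu(dw)$, and each vertex of the path has in addition an ordinary Poisson family of children. Therefore

$$x_{v_k}=\tilde x_k+gw_{v_{k+1}}K\phi(x_{v_{k+1}}),\qquad x_{v_T}=\tilde x_T,$$

where the $\tilde x_k$ are independent copies of $x$. It follows that $\tilde{\mathbb E}s_{v_k}\le q+g^2\theta K\tilde{\mathbb E}s_{v_{k+1}}$, and by iteration

$$\tilde{\mathbb E}s_{v_k}\le\sum_{j\ge0}(g^2\theta)^jK^jq.$$

The operator $K$ does not increase time averages of nonnegative functions. Hence $T^{-1}\sum_k\tilde{\mathbb E}A_k\le\langle x^2\rangle_T/(1-g^2\theta)$. Jensen's inequality in (7) gives

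$$\bar q\ge(1-g^2\theta)\log g.$$

*The constant in case I: upper bound.* Take $\epsilon\to0$ along a sequence on which $\bar q/\epsilon\to Q$. For each $\epsilon$, choose $T$ so large that the averages above are within $o(\epsilon^2)$ of their limits.

Evaluate independent copies of $x/\sqrt\epsilon$ at a common uniform time in $[0,T)$. Along a subsequence, they converge in law to an infinite exchangeable sequence $(X_j)$, invariant under individual sign changes. By (S12), uniform integrability and Fatou's lemma,

$$\mathbb EX_1^2=Q,\qquad\mathbb EX_1^4\le3Q.$$

At this random time, $I_o/\sqrt\epsilon$ and $x/\sqrt\epsilon$ have the same limit law. For the map, they differ by one time step. For the flow, $\langle\dot x^2\rangle=O(\epsilon^2)$ by (S11). Thus $X_1$ has the law of $\sum_jw_jX_j$, where the $w_j$ form an independent Poisson process of intensity $\nu$. Taking fourth moments,

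$$\mathbb EX_1^4=\theta\,\mathbb EX_1^4+3\,\mathbb EX_1^2X_2^2.$$

Exchangeability gives $\mathbb EX_1^2X_2^2\ge Q^2$. Hence $3Q^2\le3(1-\theta)Q$, that is, $Q\le1-\theta$. ∎

## IV. Chaos for the discrete-time network

We prove Theorem 3. The gain $g>1$ is now fixed and arbitrary, and constants may depend on it. Let $\beta=g\max\operatorname{supp}\nu$.

### Activity at all times

Let $u_t(\tau)=\mathbb E[1-e^{-\tau\phi(x(t))^2}]$ and $U_t(\tau)=\int u_t(\tau g^2w^2)\,\nu(dw)$. Let $G$ be an independent standard Gaussian. Since $e^{-\tau y^2}=\mathbb E\cos(\sqrt{2\tau}\,Gy)$, we have $\mathbb Ee^{-\tau x(t+1)^2}=\mathbb Ee^{-W}$, where

$$W=\int\nu(dw)\,\mathbb E\Big[1-\cos\big(\sqrt{2\tau}\,G\,gw\,\phi(x(t))\big)\,\Big|\,G\Big].$$

Here $\mathbb EW=U_t$ and $0\le W\le C(1+G^2)U_t$. For $0\le a\le U_t$, it follows that

$$\mathbb E[1-e^{-W}]\ge\mathbb E[1-e^{-aW/U_t}]\ge a-Ca^2.$$

By (S7), for large $\tau$,

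$$u_{t+1}(\tau)\ge(1-C/\tau)(a-Ca^2)\qquad\text{if }0\le a\le U_t(\tau).\tag{S13}$$

Choose $\gamma\in(0,1)$ with $\min_{0\le p\le2}g^pm(p)>1+\gamma$. By [10], the static solution $S$ for the intensity $\nu/(1+\gamma)$ is nonzero. As in (S8), the function $\chi(\tau)=\mathbb E[1-e^{-\tau S}]$ satisfies

$$\int\chi(\tau g^2w^2)\,\nu(dw)\ge(1+\gamma)\chi(\tau).$$

We claim that for small $\delta>0$, $u_t(\tau)\ge\delta\chi(\delta\tau)$ for all $t$ and $\tau$. This holds at $t=0$, since $u_0(\tau)\ge u_0(1)\min(1,\tau)$.

Suppose it holds at time $t$. Take $a=(1+\gamma)\delta\chi(\delta\tau)$ in (S13). For $\tau$ at least a large constant $\tau_1$, this gives $u_{t+1}(\tau)\ge(1+\gamma/2)\,\delta\chi(\delta\tau)$. For $\tau<\tau_1$, concavity gives

$$u_{t+1}(\tau)\ge\frac\tau{\tau_1}u_{t+1}(\tau_1)\ge(1+\gamma/2)(1-\delta\tau_1/2)\,\delta^2\tau\,\mathbb ES\ge\delta\chi(\delta\tau).$$

This proves the claim. Hence, for all $t$,

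$$q(t)\ge\mathbb E\phi(x(t))^2\ge u_t(1)\ge q_0:=\delta\chi(\delta)>0.\tag{S14}$$

### Nonlinear mixing of independent inputs

Write $\xi=\sqrt\rho\,\zeta+\sqrt{1-\rho}\,\eta$, with independent standard Gaussian fields $\zeta$ and $\eta$. The second initial state is obtained by redrawing $\eta$. Let $\mathcal G$ be generated by the tree and $\zeta$. For $F=\phi(x_o(t))$, put

$$D_\rho(t)=\mathbb E\big(\mathbb E[F\mid\mathcal G]\big)^2,\qquad V_\rho(t)=\mathbb E\operatorname{Var}(F\mid\mathcal G).$$

Then $D_\rho+V_\rho\ge q_0$, and

$$\mathbb E\,x(t+1)x'(t+1)=g^2m(2)\,D_\rho(t).\tag{S15}$$

The state $X=x_o(s+2)$ is a function of the rates $Y_v=\phi(x_v(s))$ at depth two. These are independent given $\mathcal G$. For a bounded, continuous, nondecreasing function $h$, define

$$R_s(h)=\mathbb E\Big[\operatorname{Var}(h(X)\mid\mathcal G)-\sum_{|v|=2}\operatorname{Var}\big(\mathbb E[h(X)\mid\mathcal G,Y_v]\ \big|\ \mathcal G\big)\Big].$$

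This is the mean squared distance, at fixed $\mathcal G$, from $h(X)$ to the additive functions of the $Y_v$.

**Lemma.** *For all $\delta,B>0$ there is $c>0$, independent of $s$, $\rho$ and $h$, such that $V_\rho(s)\ge\delta$ implies $R_s(h)\ge c\,(h(B)-h(-B))^2$.*

*Proof.* We show that with probability bounded below, one child of the root acts as an OR gate.

Split the children of the root into two classes by fair coins. Restrict to the event that the first class consists of a single vertex $u$. Split the children of $u$ uniformly into three classes. Then

$$X=Z+gw_u\,\phi(Z_0+Z_1+Z_2),$$

where $Z$ comes from the second class of children of the root, and $Z_0,Z_1,Z_2$ come from the three classes below $u$. Redraw $\eta$ in the last two classes to obtain $Z_1'$ and $Z_2'$. The variables $Z$, $w_u$, $Z_0$, $(Z_1,Z_1')$ and $(Z_2,Z_2')$ are independent.

Let $X_{00}=X$, $X_{10}$, $X_{01}$ and $X_{11}$ be the four values obtained by using or not using each primed variable. The mixed difference

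$$\Delta=h(X_{00})-h(X_{10})-h(X_{01})+h(X_{11})$$

annihilates additive functions. Setting $\Delta=0$ off our event, we therefore have $\mathbb E\Delta^2\le16R_s(h)$.

We need three lower bounds on probabilities, uniform in $s$ and $\rho$.

(a) *$Z$ falls in any given open interval with probability bounded below.* The law of $Y_v$ lies in the compact set of symmetric laws on $[-1,1]$ with second moment at least $\delta$. For each such law, $Z$ is a symmetric compound Poisson variable, so its support is a closed subgroup of $\mathbb R$. For a fixed $w\in\operatorname{supp}\nu$, this subgroup contains $gw\phi(y)$ for an unbounded set of $y$. It is thus not discrete, and equals $\mathbb R$. The law of $Z$ depends continuously on that of $Y_v$, so lower semicontinuity and compactness give the bound.

(b) *The same holds for $Z_0$ and any open interval longer than $\beta$.* Indeed, its support is a subgroup containing a nonzero element of modulus at most $\beta$. By a finite covering, the bound is uniform over intervals of length at least $3\beta$ in a bounded region.

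(c) *For every $\Lambda$, with probability bounded below, $Z_1'-Z_1\ge3\Lambda$ and $|Z_1|\le C_\Lambda$. The same holds for $Z_2$.* Indeed, $Y_v'-Y_v$ is symmetric, bounded by $2$, and has second moment at least $2\delta$. Hence $\mathbb P(Y_v'-Y_v\ge\sqrt\delta)\ge\delta/8$. It suffices to require a fixed, large number of terms, all of this kind.

Fix $b=gw$ with $w\in\operatorname{supp}\nu$. Put $\tau=b/9$ and take $\Lambda$ large. Given $z$, require the events in (c) together with

$$|gw_u-b|<\tau/3,\qquad|Z-(z-b)|<\tau/3,\qquad-2\Lambda<Z_0+Z_1+Z_2<-\Lambda.$$

This has probability bounded below. On this event, $X_{00}$ is within $\tau$ of $z-2b$, and the other three values are within $\tau$ of $z$. Writing $dh$ for the Stieltjes measure of $h$, the bound on $\mathbb E\Delta^2$ gives

$$dh[z-2b+\tau,\,z-\tau]\le dh[z-\tau,\,z+\tau]+C_z\sqrt{R_s(h)}.$$

The construction with reversed signs gives the same bound for $dh[z+\tau,\,z+2b-\tau]$. Hence

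$$dh[z-b,\,z+b]\le3\,dh[z-\tau,\,z+\tau]+2C_z\sqrt{R_s(h)}.$$

We may assume $B\ge b$. Sum over $z\in2\tau\mathbb Z\cap[-B,B]$. Each point of $\mathcal I=[-B-\tau,B+\tau]$ is within distance $b$ of at least four such $z$. Therefore

$$4\,dh(\mathcal I)\le3\,dh(\mathcal I)+C\sqrt{R_s(h)},$$

which proves the lemma. ∎

### Loss of the overlap

We claim that for every $\delta>0$ there is $C_\delta$, independent of $\rho$ and of the integer $t_1\ge0$, such that

$$\inf_{s\ge t_1}V_\rho(s)\ge\delta\quad\Longrightarrow\quad D_\rho(t)\le\frac{C_\delta}{t-t_1}\quad\text{for }t>t_1.\tag{S16}$$

Put $n=t-t_1-1$. We may assume $n\ge2$. We abbreviate $x_v(t-|v|)$ to $x_v$.

Let $h_v(y)$ be the conditional mean of $F$ given $\mathcal G$, when $x_v$ is forced to the value $y$. This function is bounded, continuous and nondecreasing. It does not depend on $\mathcal T_v$ or on the fields inside it. Define

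$$\Gamma_k=\mathbb E\sum_{|v|=k}\operatorname{Var}(h_v(x_v)\mid\mathcal G).$$

Bessel's inequality gives $\Gamma_k\le1$. The tower and branching properties give

$$\Gamma_k-\Gamma_{k+2}=\mathbb E\sum_{|v|=k}R_{t-k-2}(h_v).$$

Summing over $k<n$ and using the lemma, we obtain for every $B$

$$\mathbb E\sum_{|v|<n}\big(h_v(B)-h_v(-B)\big)^2\le C_{\delta,B}.\tag{S17}$$

Call a vertex *light* if it has at most $k_0$ children. A light vertex of depth less than $n$ has $|x_v|\le B:=k_0\beta$. The mean number of paths $v_0,\dots,v_n$ with fewer than $n/2$ light vertices among the first $n$ is at most

$$(2m(0))^n\,\mathbb E[\deg;\ \deg>k_0]^{n/2},$$

where $\deg$ is the number of children of the root. For large $k_0$, this is at most $2^{-n}$.

Suppose the tree has no such path. For each $j\le n/2$, consider the vertices of depth less than $n$ that are the $j$-th light vertex on their path from the root. Their subtrees partition the vertices of depth $t$, and the sets obtained for different $j$ are disjoint.

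The variable $\mathbb E[F\mid\mathcal G]$ is odd in $\zeta$, hence centered given the tree. When $\zeta$ varies only inside $\mathcal T_v$, with $v$ light, this variable stays in $[h_v(-B),h_v(B)]$. Apply the Efron–Stein inequality to each of the partitions, add the results, and use (S17). This gives

$$\lfloor n/2\rfloor\,\big(D_\rho(t)-2^{-n}\big)\le C_{\delta,B},$$

which proves (S16).

### Exponentially small perturbations

The Hermite expansion at fixed tree gives $D_\rho(t)=\sum_{k\ge1}a_k(t)\rho^k$, with $a_k\ge0$ and $\sum_ka_k\le1$. Thus $D_\rho$ is nondecreasing in $\rho$, and

$$D_\rho\le\rho,\qquad D_{\sqrt\rho}\le\sqrt{D_\rho}.$$

Put $\rho_0=q_0^2/4$ and $\rho_{j+1}=\sqrt{\rho_j}$. Let $C_0$ be the constant of (S16) for $\delta=q_0/2$, and let $L=\lceil C_0/\rho_0\rceil$.

We show by induction that $D_{\rho_j}(t)\le\rho_0$ for all $t\ge jL$. The case $j=0$ is the bound $D_\rho\le\rho$. If the statement holds for $j$, then $D_{\rho_{j+1}}(t)\le q_0/2$ for $t\ge jL$. Hence $V_{\rho_{j+1}}(t)\ge q_0/2$ at those times, and (S16) gives

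$$D_{\rho_{j+1}}(t)\le\frac{C_0}{t-jL}\qquad(t>jL).\tag{S18}$$

This is at most $\rho_0$ for $t\ge(j+1)L$, which completes the induction.

Every $\rho<1$ satisfies $\rho\le\rho_{j+1}$ for some $j\le\log_2\frac1{1-\rho}+C$. Equations (S18) and (S15) then give the overlap bound of Theorem 3, with $\lambda=(\log2)/L$. Bounded values of $t-t_\rho$ are covered by enlarging the constant. Together with (S14), this proves Theorem 3. ∎
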